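# On Exact Dimension-Free Complexity of Bregman Proximal Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex functions that are $L$-smooth relative to $h$, Xu [1] bounded the error of the Bregman Proximal Point Subgradient method (BPPSG) with step $\lambda\le 1/L$ by $D_h(x_*,x_0)/(\lambda(2N+1))$. We determine how far any method with the same proximal oracle can improve on this. After $N+1$ calls of total step size $\Lambda$, the best dimension-free guarantee at the last proximal point is exactly $D_h(x_*,x_0)/(\Lambda+N/L)$. In particular, Xu's bound is optimal at $\lambda=1/L$.

The lower bound holds for randomized methods with adaptive steps, with the entropy on a sufficiently large simplex as kernel. It extends, again with the exact constant, to relatively strongly convex functions. For convex functions and prescribed steps at most $1/L$, a second construction gives the same constant to any fixed relative accuracy in dimension polynomial in $N$.

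## 1 Preliminaries

### 1.1 Bregman divergence

**Definition 1 (Kernel)** A kernel is a Legendre function $h$ [2] on a finite-dimensional affine space. Its divergence is $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

We will use the three-point identity

$$\langle\nabla h(x)-\nabla h(y),y-u\rangle=D_h(u,x)-D_h(u,y)-D_h(y,x).\tag{1}$$

**Definition 2 (Function class)** [3, 4] Let $0\le\mu<L$. The class $\mathcal F_{\mu,L}(h)$ consists of the closed convex functions $f$ such that

- $\operatorname{dom}f=\operatorname{dom}h$, and $f$ is differentiable on the interior of this set,
- $f-\mu h$ and $Lh-f$ are convex on $\operatorname{dom}h$,
- $f$ attains its minimum $f_*$ at some point $x_*$.

Our lower bounds use the entropy $H(x)=\sum_u x_u\log x_u$, restricted to a polytope $\{x\ge0:Ax=c\}$ that contains a strictly positive point. This is a kernel on the affine hull of the polytope, and the interior points are the strictly positive ones. Between probability vectors, $D_H$ is the Kullback–Leibler divergence, which cannot increase when coordinates are merged.

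Write $x(B)=\sum_{u\in B}x_u$. For $0<\eta\le1$, let

$$\psi_\eta(m)=\begin{cases}0,&0\le m\le\eta,\\ m\log(m/\eta)-m+\eta,&m\ge\eta.\end{cases}$$

For $m\in[0,1]$ we have

$$0\le\psi_\eta'(m)\le\log(1/\eta),\qquad \psi_\eta(m)\ge m\log(m/\eta)-m.\tag{2}$$

The function $\psi_\eta$ is the right Bregman envelope of the indicator of $[0,\eta]$. Right envelopes were used to build entropy-smooth hard instances by Aguirre and Ostrovskii [5].

**Lemma 1 (Building block)** *If the coordinate sets $B_j$ are pairwise disjoint, then $\Psi(x)=\sum_j\psi_{\eta_j}(x(B_j))$ is convex and $C^1$, and $H-\Psi$ is convex.*

*Proof* The derivatives of $\psi_\eta(m)$ and of $m\log m-\psi_\eta(m)$ are $\log\max(m/\eta,1)$ and $1+\log\min(m,\eta)$. Both are continuous and nondecreasing. Moreover,

$$\sum_{u\in B}x_u\log x_u-x(B)\log x(B)=\sum_{u\in B}x_u\log\frac{x_u}{x(B)}$$

is convex, because $s\log(s/t)$ is jointly convex. Hence $\sum_{u\in B}x_u\log x_u-\psi_\eta(x(B))$ is convex. Sum over the sets $B_j$ and add the entropy of the remaining coordinates. ∎

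### 1.2 Problem setup

The task is to minimize an unknown $f\in\mathcal F_{\mu,L}(h)$, with $h$, $\mu$ and $L$ fully known.

**Definition 3 (Proximal oracle)** A call is a pair $(x,\lambda)$ with $x\in\operatorname{int}\operatorname{dom}h$ and $\lambda\ge0$. The answer is the point

$$y=\operatorname{prox}_{\lambda f}(x)=\operatorname*{arg\,min}_u\ \{\lambda f(u)+D_h(u,x)\},$$

together with the germ of $f$ at $y$.

The germ gives the value and all existing derivatives, so a call with $\lambda=0$ includes a gradient query. When $\operatorname{dom}h$ is compact, $y$ exists, is unique and is interior. Local minimizers of convex functions are global, which gives the following fact.

**(Loc)** If two convex objectives coincide near the proximal point of one of them, they give the same answer to that call.

A *method* makes calls $k=0,\dots,N$, with steps $\lambda_k$ and answers $y_k$, and outputs $y_N$. Each call, including its step, may depend arbitrarily on earlier answers and on a random seed. Any restriction on the steps must hold whatever answers are received. Taking $\lambda_N=0$ covers methods that output an arbitrary interior point after $N$ calls.

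For nonnegative numbers $\tau_i$, put

$$S(\tau_0,\dots,\tau_m)=\sum_{i=0}^m\tau_i\prod_{l<i}(1+\mu\tau_l),$$

so that $1+\mu S(\tau_0,\dots,\tau_m)=\prod_i(1+\mu\tau_i)$. With $\sigma=1/(L-\mu)$, the *effective step* of a run is $S_N=S(\lambda_0,\sigma,\lambda_1,\sigma,\dots,\sigma,\lambda_N)$. Explicitly,

$$S_N=\begin{cases}\displaystyle\sum_{k=0}^N\lambda_k+\frac NL,&\mu=0,\\[3mm] \displaystyle\frac1\mu\Big[\Big(\frac{L}{L-\mu}\Big)^N\prod_{k=0}^N(1+\mu\lambda_k)-1\Big],&\mu>0.\end{cases}\tag{3}$$

We will show that $D_h(x_*,x_0)/S_N$ is the optimal dimension-free guarantee.

The closest earlier lower bounds concern gradient oracles. Dragomir, Taylor, d'Aspremont and Bolte [6] prove a bound arbitrarily close to $LD_h(x_*,x_0)/(2N+1)$, about half the mirror descent guarantee. Their methods obey a span condition, and their kernel is built from the objective and accessed by oracle. For the entropy on a simplex of dimension $d=\Omega(N^2)$, Aguirre and Ostrovskii [5] prove the bound $L/(4(N+1))$ for deterministic methods, against the guarantee $L\log d/N$. Neither paper treats a proximal oracle for $f$. Yoon et al. [7] show that the rate $D_h(x_*,x_0)/(\lambda N)$ is tight for the Bregman proximal point method itself.

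Revealing a hard instance piece by piece goes back to Nemirovski and Yudin [8]. Woodworth and Srebro [9] applied this approach to randomized methods with Euclidean proximal oracles.

### 1.3 Method

The matching upper bound comes from BPPSG once its two step sizes are separated.

---

**Algorithm 1:** BPPSG with separate step sizes

**Input:** $x_0\in\operatorname{int}\operatorname{dom}h$, steps $\lambda_0,\dots,\lambda_N\ge0$ and $\gamma>0$.

**for** $k=0,\dots,N$ **do**

$$y_k=\operatorname{prox}_{\lambda_kf}(x_k),\qquad \nabla h(x_{k+1})=\nabla h(y_k)-\gamma\nabla f(y_k)\quad(\text{if }k<N).$$

**Output:** $y_N$.

---

Each iteration uses one call. The method of [1] is the case $\lambda_k=\gamma=\lambda$. We assume that the iterates exist and are interior, which is automatic when $\operatorname{dom}h$ is compact. The next result follows from the classical one-step inequalities of [10] and [3, 4].

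**Theorem 1 (Upper bound)** *Let $f\in\mathcal F_{\mu,L}(h)$ and $\gamma=1/L$. The errors $r_k=f(y_k)-f_*$ of Algorithm 1 are nonincreasing and satisfy $S_Nr_N\le D_h(x_*,x_0)$. For $\mu=0$, they satisfy*

$$\sum_{k=0}^N\lambda_kr_k+\frac1L\sum_{k=1}^Nr_k\le D_h(x_*,x_0).\tag{4}$$

*Proof* For $y=\operatorname{prox}_{\lambda f}(x)$ we have $\lambda\nabla f(y)=\nabla h(x)-\nabla h(y)$. Convexity of $f-\mu h$ and (1) give

$$\lambda(f(y)-f(u))\le D_h(u,x)-(1+\mu\lambda)D_h(u,y)-D_h(y,x).\tag{5}$$

For the gradient step from $y$ to $x^+$, convexity of $Lh-f$ and of $f-\mu h$ gives

$$\begin{aligned}f(x^+)-f(u)&\le\langle\nabla f(y),x^+-u\rangle+LD_h(x^+,y)-\mu D_h(u,y)\\&=(L-\mu)D_h(u,y)-LD_h(u,x^+).\end{aligned}$$

Let $(z_i)=(x_0,y_0,x_1,\dots,y_N)$ and $(\tau_i)=(\lambda_0,\sigma,\lambda_1,\dots,\lambda_N)$. Both kinds of step then satisfy

$$\tau_i(f(z_{i+1})-f(u))\le D_h(u,z_i)-(1+\mu\tau_i)D_h(u,z_{i+1}).$$

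Taking $u=z_i$ shows that $f(z_i)$ is nonincreasing; a zero step does not move the point. Now take $u=x_*$, multiply by $\prod_{l<i}(1+\mu\tau_l)$ and sum. The right side telescopes to at most $D_h(x_*,x_0)$, and monotonicity gives both claims. ∎

## 2 Lower bound through nested layers

### 2.1 Hard instances

Let $h$ be the entropy on the simplex whose $d=2^J$ coordinates are indexed by $\{0,1\}^J$. Let $x_0$ be uniform and set $R=\log d$. Every point $x$ of the simplex satisfies $D_h(x,x_0)\le R$.

An instance is indexed by a secret string $v\in\{0,1\}^J$. Let $C_j$ be the set of strings that agree with $v$ in their first $j$ bits. Define the layer masses and depths

$$m_j(x)=x(C_j\setminus C_{j+1})\quad(0\le j<J),\qquad m_J(x)=x_v,\qquad t_j=j\log2.$$

For a parameter $\alpha>\mu R$, put $a(t)=\alpha-\mu t$ and $\eta_j=e^{-\sigma a(t_j)}$. The thresholds $\eta_j$ are nondecreasing in $j$. The objective is

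$$f_v(x)=\mu D_h(x,x_0)+\frac1\sigma\sum_{j=0}^{J-1}\psi_{\eta_j}(m_j(x)).\tag{6}$$

By Lemma 1, $f_v\in\mathcal F_{\mu,L}(h)$. The terms with $j<z$ depend only on the first $z$ bits of $v$, and a layer is invisible while its mass is below its threshold.

The case $\mu=0$ explains the construction. A proximal step can multiply the mass of a deep layer by at most $e^{\lambda\alpha}$, and that layer becomes visible at mass $e^{-\alpha/L}$. A call therefore uncovers a depth of about $\alpha(\lambda+1/L)$. The error stays near $\alpha$ until depth $R$ is reached. The next two lemmas make this precise.

**Lemma 2 (Error away from the secret)** *For every $x$ in the simplex,*

$$f_v(x)-\min f_v\ge a(R)(1-x_v)-L(1+\log(J+1)).$$

*Proof* We have $m_j(x_0)\le e^{-t_j}$ and $\sum_jm_j\log m_j\ge-\log(J+1)$. Merging the coordinates of each layer gives

$$D_h(x,x_0)\ge\sum_{j\le J}t_jm_j(x)-\log(J+1).$$

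By (2), the second term of (6) is at least

$$\sum_{j<J}a(t_j)m_j(x)-(L-\mu)(1+\log(J+1)).$$

Since $a(t_j)+\mu t_j=a(R)+\mu R$ and $t_J=R$, we obtain

$$f_v(x)\ge\mu R+a(R)(1-x_v)-L(1+\log(J+1)).$$

The value of $f_v$ at the vertex $v$ is $\mu R$, which proves the claim. ∎

For $\tau\ge0$, define

$$\Phi_\tau(t)=\frac{t+\tau\alpha}{1+\mu\tau}=t+\frac{\tau}{1+\mu\tau}\,a(t).$$

This map is increasing, has slope at most $1$, and has inverse $t\mapsto t-\tau a(t)$. Induction on $m$ gives

$$\Phi_{\tau_m}\circ\dots\circ\Phi_{\tau_0}(0)=\frac{\alpha s}{1+\mu s},\qquad s=S(\tau_0,\dots,\tau_m).\tag{7}$$

**Lemma 3 (Reach of one call)** *Fix a call $(x,\lambda)$, a prefix $w$ of length $z$, an integer $j\in[z,J]$ and $b>0$. All but a fraction at most $e^{-b}$ of the length-$j$ extensions $w'$ of $w$ have the following property. For every secret $v$ extending $w'$, the point $y=\operatorname{prox}_{\lambda f_v}(x)$ satisfies*

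$$y(C_j)<\exp\big(\Phi_\lambda(t_z)+b-t_j\big).$$

*Proof* Put $\theta=\lambda/(1+\mu\lambda)$ and $p_u=x_u^{1/(1+\mu\lambda)}$. Let $g$ be the gradient at $y$ of the second term of (6). The optimality condition for $y$ reads

$$y_u\propto p_ue^{-\theta g_u}.$$

By (2), $0\le g_u\le a(t_z)$ for all $u\in C_z$. Therefore

$$y(C_j)\le\frac{y(C_j)}{y(C_z)}\le e^{\theta a(t_z)}\frac{p(C_j)}{p(C_z)}.$$

The last ratio depends on $v$ only through $w'$. Its average over the $2^{j-z}$ extensions is $e^{t_z-t_j}$, because the corresponding sets $C_j$ partition $C_z$. Markov's inequality finishes the proof. ∎

### 2.2 Lower bound for adaptive steps

**Theorem 2 (Oracle lower bound)** *Let $0\le\mu<L$, $N\ge0$, $S>0$ and $\varepsilon\in(0,1)$. Let $h$ be the entropy on the simplex with $d=2^J$ coordinates, and put*

$$E=(N+2)\Big(1+\log\frac{N+1}{\varepsilon}\Big).$$

*For every randomized method whose adaptively chosen steps satisfy $S_N\le S$, there is $f\in\mathcal F_{\mu,L}(h)$ such that, with probability at least $1-\varepsilon$,*

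$$f(y_N)-f_*\ge(1-\varepsilon)\,\frac{\log d-(1+\mu S)E}{S}-L(1+\log(J+1)).\tag{8}$$

*Proof* We may assume $R>(1+\mu S)E$, since otherwise (8) is trivial. Set

$$b=\log\frac{N+1}\varepsilon,\qquad\alpha=\frac{(R-E)(1+\mu S)}S.$$

Then $a(R)=(R-(1+\mu S)E)/S>0$. By (7) and $S_N\le S$, composing the maps $\Phi$ along any initial segment of $(\lambda_0,\sigma,\dots,\sigma,\lambda_N)$ sends $0$ to at most $R-E$.

Fix the seed. A *cell* is the set of all secrets with a given prefix. We claim that for each $k=0,\dots,N$, after discarding a fraction at most $ke^{-b}$ of the secrets, the rest split into cells with two properties:

- The answers to calls $0,\dots,k-1$ are the same for all secrets in the cell.
- The length $z$ of the cell's prefix satisfies

$$t_z\le\Phi_\sigma\circ\Phi_{\lambda_{k-1}}\circ\dots\circ\Phi_\sigma\circ\Phi_{\lambda_0}(0)+k(b+1).\tag{9}$$

For $k=0$, take the empty prefix.

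Suppose the claim holds for some $k<N$, and consider one cell. Call $k$ is the same for all its secrets. Let $z'$ be the least integer with

$$z'\log 2\ge\Phi_\sigma\big(\Phi_{\lambda_k}(t_z)+b\big).$$

The maps $\Phi$ have slope at most $1$ and $\log2<1$, so $z'$ satisfies (9) with $k+1$ in place of $k$. In particular, $z'\log 2\le R-E+N(b+1)\le R$, so $z'\le J$. Also $z'\ge z$, because $a(t_z)>0$ and the maps are increasing.

Apply Lemma 3 with $j=z'$. Discard the exceptional extensions and take the others as the new cells. For each secret $v$ in a new cell,

$$y_k(C_{z'})<\exp\big(\Phi_{\lambda_k}(t_z)+b-t_{z'}\big)\le\exp\big(\Phi_\sigma^{-1}(t_{z'})-t_{z'}\big)=\eta_{z'}.$$

Thus $m_j(y_k)<\eta_j$ for every $j\ge z'$. Near $y_k$, the function $f_v$ therefore equals (6) with the sum truncated to $j<z'$. The truncated function is the same for all secrets in the new cell. By (Loc), so is the answer to call $k$. This proves the claim.

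In each cell at stage $N$, (9) gives

$$\Phi_{\lambda_N}(t_z)\le R-E+N(b+1)\le R-2b.$$

Apply Lemma 3 with $j=J$. After discarding a further fraction at most $e^{-b}$, we have $(y_N)_v<e^{-b}\le\varepsilon$, and Lemma 2 gives (8).

For every seed, the total discarded fraction is at most $(N+1)e^{-b}=\varepsilon$. Averaging over the seed shows that some fixed secret is discarded with probability at most $\varepsilon$. ∎

### 2.3 Consequences for BPPSG

**Corollary 1 (Exact complexity)** *Fix $0\le\mu<L$, $N$, and a value $S>0$ taken by (3) for some choice of steps. For the entropy on the simplex, as $d=2^J\to\infty$,*

$$\inf_{\text{methods with }S_N\le S}\ \ \sup_{f\in\mathcal F_{\mu,L}(h)}\mathbb E\,[f(y_N)-f_*]=(1+o(1))\frac{\log d}{S}.$$

*Proof* Theorem 1 gives the upper bound, since $D_h(x_*,x_0)\le\log d$. Errors are nonnegative, so the left side is at least $1-\varepsilon$ times the right side of (8). Let $J\to\infty$ and then $\varepsilon\to0$. ∎

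For dimension-free guarantees proportional to $D_h(x_*,x_0)$, this has four consequences.

- For $\mu=0$ and $\lambda_k=1/L$, we get $S_N=(2N+1)/L$. Setting $\lambda_N=0$ instead gives $2N/L$. So at $\lambda=1/L$, no method improves the constant in Theorem 1 or Proposition 1 of [1].
- For $\mu=0$, a proximal call with step $\lambda$ is worth exactly $1+\lambda L$ gradient calls. Choosing the steps adaptively or unevenly gains nothing.
- For $\mu>0$, the best linear rate per call with step $\lambda$ is $(1-\mu/L)/(1+\mu\lambda)$. At $\lambda=1/L$ it equals $(L-\mu)/(L+\mu)$ and is attained by BPPSG.
- Letting $L\to\infty$ shows that $D_h(x_*,x_0)/\sum_k\lambda_k$ is optimal for general convex objectives. This contrasts with Güler's acceleration in the Euclidean case [11].

Two elementary examples show that $\gamma=1/L$ is the only optimal choice in Algorithm 1.

**Proposition 1 (Worst case of BPPSG)** *Let $N\ge1$. For Algorithm 1, the supremum of $(f(y_N)-f_*)/D_h(x_*,x_0)$ over all kernels, starting points and $f\in\mathcal F_{0,L}(h)$ equals $1/(\sum_k\lambda_k+N\gamma)$ if $\gamma\le1/L$, and is infinite if $\gamma>1/L$.*

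*Proof* Let $\gamma\le1/L$ and $s=\sum_k\lambda_k+N\gamma$. The upper bound is Theorem 1 with $1/\gamma$ in place of $L$. For the lower bound, take the entropy on the simplex, $x_0$ uniform, and $f(x)=a(1-x_v)$ with $a=(1-\varepsilon)(\log d)/s$. Then $D_h(x_*,x_0)=\log d$, while $(y_N)_v=d^{1-\varepsilon}/(d^{1-\varepsilon}+d-1)\to0$ as $d\to\infty$.

Let $\gamma>1/L$. On $[0,\infty)$ take $h(x)=x^2/2$ and $f=Lh$. On $(-\infty,0)$ take $h(x)=\omega x^2/2$ and $f=h/(2\gamma)$, where $\omega>0$. From $x_0=1$ we get $h'(x_1)=(1-\gamma L)/(1+\lambda_0L)<0$. Every later step multiplies $h'$ by a positive factor independent of $\omega$. Hence $f(y_N)=h'(y_N)^2/(4\gamma\omega)\to\infty$ as $\omega\to0$, while $D_h(0,1)=1/2$. ∎

For $\lambda<1/L$, the bound of [1] is therefore tight for its own method. Another method with the same calls can improve it by the factor $(N+1+N/(\lambda L))/(2N+1)$, and by no more.

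## 3 Lower bound through sliding windows

Theorem 2 needs a dimension at least exponential in $N$. For $\mu=0$ and prescribed step bounds, we now replace a distribution on strings by its marginals on short windows. This reduces the dimension and also gives a converse to the whole of inequality (4).

### 3.1 Hard instances

Fix positive integers $K,W_0,\dots,W_N$ and numbers $a_0\ge\dots\ge a_N\ge L\log(N+1)$. Consider strings $u=(u_0,\dots,u_N)$ with $u_k\in\{1,\dots,W_k\}$, and the windows

$$I_i=\{i,\dots,i+K\}\cap\{0,\dots,N\},\qquad -K\le i\le N.$$

Each position lies in exactly $K+1$ windows.

Let $X$ be the polytope of families $x=(x^i)$ in which $x^i$ is a distribution of the symbols in $I_i$, and consecutive distributions have the same marginal on their overlap. Each $x\in X$ is the family of marginals of some distribution $P$ on whole strings: draw the symbols from left to right using the conditional distributions of the windows. Let $x_0$ be the uniform family, and take the kernel

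$$h(x)=\frac1{K+1}\sum_iH(x^i),\qquad x\in X.$$

For a secret string $v$, a position $k$ and $k-K\le i\le k-1$, define the linear functions

$$\begin{aligned}q_k(x)&=P(u_k=v_k),\\ s_{i,k}(x)&=P(u_l=v_l\text{ for all }l\in I_i\text{ with }l<k),\\ m_{i,k}(x)&=P(u_l=v_l\text{ for all }l\in I_i\text{ with }l<k,\text{ and }u_k\ne v_k).\end{aligned}$$

They satisfy

$$0\le s_{i,k}-m_{i,k}\le q_k,\qquad m_{i,k}\le q_{k-1}\quad(\text{the latter for }k\ge1).\tag{10}$$

With $\eta_k=e^{-a_k/L}$, put

$$F_k(x)=\frac L{K+1}\sum_{j=0}^k\ \sum_{i=j-K}^{j-1}\psi_{\eta_j}(m_{i,j}(x)),\qquad f_v=F_N.$$

The function $F_k$ depends only on $v_0,\dots,v_k$.

For fixed $i$, the events defining the $m_{i,j}$ are disjoint. Lemma 1, applied in each window, shows that $f_v\in\mathcal F_{0,L}(h)$. Its minimum is $0$ and is attained at the marginals $x_*$ of the point mass at $v$. For this point,

$$D_h(x_*,x_0)=\sum_{k=0}^N\log W_k.\tag{11}$$

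**Lemma 4 (Error away from the secret)** *For all $x\in X$ and all $k$,*

$$f_v(x)\ge\frac K{K+1}\Big[\big(a_k-L\log(N+1)\big)(1-q_k(x))-L\Big].$$

*Proof* Combine (2) with the tangent inequality $m\log m-m\ge m\log\tau-\tau$ at $\tau=1/(N+1)$. For $j\le k$, this gives

$$L\psi_{\eta_j}(m)\ge\big(a_k-L\log(N+1)\big)m-\frac L{N+1}.$$

A string whose first disagreement with $v$ is at position $j$ is counted in all $K$ of the masses $m_{i,j}$. Hence $\sum_{j\le k}\sum_im_{i,j}\ge K(1-q_k)$. Sum over the at most $K(N+1)$ terms of $F_k$ and use $f_v\ge F_k$. ∎

The consistency constraints of $X$ rule out the explicit formula used in Lemma 3. We instead compare with an objective that does not involve $v_k$.

**Lemma 5 (Reach of one call)** *Let $y=\operatorname{prox}_{\lambda F_k}(x)$. There is a point $\bar y\in X$, determined by $x$, $\lambda$ and $v_0,\dots,v_{k-1}$, such that*

$$q_k(y)\le e^{\lambda a_k+1}q_k(\bar y).$$

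*Proof* Obtain $G$ from $F_k$ by replacing each $m_{i,k}$ with $s_{i,k}$. Then $G$ is convex and depends only on $v_0,\dots,v_{k-1}$. By (2) and (10),

$$0\le G-F_k\le a_kq_k.$$

Let $\bar y=\operatorname{prox}_{\lambda G}(x)$. Inequality (5) for $G$ with $\mu=0$, followed by the optimality of $y$, gives

$$\begin{aligned}D_h(y,\bar y)&\le\lambda\big(G(y)-G(\bar y)\big)+D_h(y,x)-D_h(\bar y,x)\\&\le\lambda(G-F_k)(y)-\lambda(G-F_k)(\bar y)\\&\le\lambda a_kq_k(y).\end{aligned}$$

Write $q=q_k(y)>0$ and $\bar q=q_k(\bar y)>0$. In each of the $K+1$ windows containing $k$, merge coordinates according to whether $u_k=v_k$. This yields

$$D_h(y,\bar y)\ge q\log\frac q{\bar q}+(1-q)\log(1-q)\ge q\log\frac q{\bar q}-q.$$

Compare the two bounds and divide by $q$. ∎

### 3.2 Lower bound for all iterates

**Theorem 3 (Oracle lower bound, all iterates)** *Let $L>0$, $N\ge1$, $\varepsilon\in(0,1)$, $\lambda_0,\dots,\lambda_N\ge0$ and $r_0\ge\dots\ge r_N>0$. Put*

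$$R=\sum_{k=0}^N\lambda_kr_k+\frac1L\sum_{k=1}^Nr_k,\qquad\kappa=\big(1+L\max_k\lambda_k\big)\frac{r_0}{r_N}.$$

*There are a polytope of dimension at most $((N+1)/\varepsilon)^{O(\kappa/\varepsilon^2)}$, a positive multiple $h$ of the entropy on it, and an interior point $x_0$ with the following property. For every randomized method whose $k$-th step is at most $\lambda_k$, some $f\in\mathcal F_{0,L}(h)$ has a minimizer with $D_h(x_*,x_0)\le R$ and satisfies, with probability at least $1-\varepsilon$,*

$$f(y_k)-f_*\ge(1-\varepsilon)r_k\qquad\text{for all }k=0,\dots,N.$$

*Proof* Choose

$$\delta=\frac\varepsilon{12},\qquad K=\lceil1/\delta\rceil,\qquad b=\log\frac{(N+1)^2}\delta,\qquad M=\frac{Lb}{\delta r_N},\qquad a_k=Mr_k.$$

Set $a_{N+1}=0$, $\eta_{N+1}=1$, and

$$W_k=\big\lceil\exp(\lambda_ka_k+a_{k+1}/L+2b+1)\big\rceil.$$

Since $b\ge1$, we have $\log W_k\le\lambda_ka_k+a_{k+1}/L+4b=O(\kappa b/\delta)$. The dimension of $X$ is at most $(N+K+1)\max_kW_k^{K+1}$, which is within the stated bound. Also $MR\ge Na_N/L=Nb/\delta$, so (11) gives

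$$D_h(x_*,x_0)\le MR+4(N+1)b\le(1+8\delta)MR.\tag{12}$$

Fix the seed and draw $v$ uniformly. Consider the simulated run in which call $k$ is answered as if the objective were $F_k$. In this run, call $k$ and the point $\bar y_k$ of Lemma 5 depend only on $v_0,\dots,v_{k-1}$, while $y_k$ depends only on $v_0,\dots,v_k$. Consequently,

$$\mathbb E\,q_k(\bar y_k)=\frac1{W_k},\qquad\mathbb E\,q_j(y_k)=\frac1{W_j}\quad(j>k).$$

There are at most $(N+1)^2$ of these variables. By Markov's inequality, with probability at least $1-\delta$ each is less than $e^b$ times its mean. On this event, Lemma 5 and the choice of $W_j$ give

$$q_j(y_k)<e^{-b}\eta_{j+1}\qquad(0\le k\le j\le N).\tag{13}$$

By (10) and (13), every term of $f_v-F_k$ vanishes near $y_k$. By (Loc) and induction on $k$, the simulated run is then the true run on $f_v$.

On the same event, $q_k(y_k)\le\delta$. Both $L$ and $L\log(N+1)$ are at most $Lb\le\delta a_k$, and $K/(K+1)\ge1-\delta$. Lemma 4 therefore gives

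$$f_v(y_k)\ge(1-\delta)\big[(1-\delta)^2-\delta\big]a_k\ge(1-4\delta)Mr_k\qquad\text{for all }k.\tag{14}$$

Averaging over the seed gives a fixed $v$ for which (14) holds with probability at least $1-\delta$.

Finally, divide both $f_v$ and $h$ by $(1+8\delta)M$. This changes neither the proximal maps nor the constant $L$. The theorem follows from (12), (14) and $(1-4\delta)/(1+8\delta)\ge1-\varepsilon$. ∎

Theorems 1 and 3 identify the unavoidable error sequences for prescribed steps. The errors of Algorithm 1 with $\gamma=1/L$ are nonincreasing and satisfy (4), and every positive sequence with these two properties can be forced on every method, up to the factor $1-\varepsilon$.

In particular, take all $r_k$ equal and $\lambda_k\le1/L$, the range considered in [1]. Then $\kappa\le2$, and the lower bound

$$f(y_N)-f_*\ge(1-\varepsilon)\,\frac{D_h(x_*,x_0)}{\sum_{k=0}^N\lambda_k+N/L}$$

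holds with probability at least $1-\varepsilon$ in dimension $((N+1)/\varepsilon)^{O(1/\varepsilon^2)}$. We do not prove a polynomial-dimension version for the simplex itself, for an adaptively divided step budget, or for $\mu>0$.
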